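# Local Optima of Single-Group Multicast Beamforming under Gaussian Fading: A Dimension-Free SNR Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast methods for single-group multicast beamforming (SGMB) are local, and their convergence theory says nothing about the signal-to-noise ratio (SNR) they deliver. We bound the SNR of every local optimum under a total power constraint. Suppose that there are $N$ antennas and $K$ users, and that each channel is an arbitrary vector plus an independent $\mathcal{CN}(0,\sigma^2I)$ component. With probability at least $1-2^{-N}$, every local maximizer has minimum SNR at least $\frac{\sigma^2}{128}\min\{N/K,(N/K)^2\}$. In i.i.d. Rayleigh fading with $K/N$ fixed, every local maximizer is therefore within a constant factor of the global optimum with high probability. For the same Rayleigh model, we show that the exponent 2 cannot be lowered, and that constant-factor optimality fails under per-antenna power constraints when $K/N$ is large. We also show that critical points with positive SNR are all constant-factor optimal if $K/N<1$, but can be exponentially poor if $K/N>1$. One randomized convex step restores a constant-factor guarantee from any point.**

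## I. Introduction

In the single-group multicast beamforming (SGMB) problem, a transmitter with $N$ antennas sends a common message to $K$ users. It seeks the unit-power beamformer that maximizes the smallest received signal-to-noise ratio (SNR).

The problem is NP-hard [2]. Semidefinite relaxation (SDR) with Gaussian randomization attains a fraction $1/(8K)$ of the relaxation value, and the order $1/K$ is tight in the worst case [3]. The resulting bound on the loss from multicast capacity grows like $\log K$ [4]. Small instances can be solved globally by branch and bound [5].

Large instances are treated by local methods. These include successive linear approximation (SLA) [6], adaptive updates [7], first-order methods [8], [9], and the linear programming-assisted subgradient descent (LPA-SD) of Jiang, Liu and So [1]; see also [10]. The guarantees for these methods concern stationarity. The authors of [1] observed that different local methods reach similar SNRs, and offered convergence to critical points as part of the explanation.

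Without assumptions on the channels, even local optimality guarantees nothing. For the three channels $(1,\epsilon e^{2\pi ik/3})$, $k=1,2,3$, the beamformer $(0,1)$ is a local maximizer with SNR $\epsilon^2$, whereas $(1,0)$ has SNR 1. Guarantees for all local optima are known for other non-convex problems, such as low-rank MaxCut relaxations [11] and phase retrieval [12]. We know of none for SGMB with more users than antennas.

In this paper, we prove such a guarantee for fading channels and determine its limits. Let $\alpha=K/N$ be the load.

1. If each channel contains an independent isotropic Gaussian component of variance $\sigma^2$, then with probability at least $1-2^{-N}$ all local maximizers have SNR at least $\sigma^2/(128\alpha\max\{1,\alpha\})$ (Theorem 1). This holds for all $N$ and $K$ and for arbitrary mean channels. In Rayleigh fading at fixed load, every local maximizer is thus within a constant number of bits of capacity (Corollary 1).
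2. In Rayleigh fading, for each $\nu\in(1,2)$ and each sufficiently large fixed load, local maximizers with SNR of order $\alpha^{-\nu}$ exist with high probability as $N\to\infty$. Under per-antenna power constraints, some local maximizers then lose a factor of order at least $N/\ln N$ (Theorem 2).
3. In Rayleigh fading, the worst positive SNR of a critical point has a phase transition at $\alpha=1$, above which it is exponentially small in $N$ (Theorem 3). At any fixed load, one convex step with dithered phases leads from any point to a constant SNR (Theorem 4).

Theorem 1 is proved by a Kac–Rice type count (cf. [13]), using a Blaschke–Petkantschin type change of variables as in smoothed analysis [14]. The new ingredient is to count in the space of received phases. There, local optimality bounds the Jacobian by a power of the SNR, whatever the channels are.

## II. Problem Formulation

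We absorb the noise variances into the channels $h_1,\dots,h_K\in\mathbb C^N$ and write $H=[h_1,\dots,h_K]$. The SGMB problem is

$$\max_{\|w\|=1}\ \gamma(w),\qquad \gamma(w)=\min_k|h_k^Hw|^2. \tag{P}$$

Let $I(w)$ be the set of users attaining the minimum. As in [1, Theorem 1], a unit vector $w$ is a *critical point* if

$$\sum_{k\in I(w)}\lambda_kh_kh_k^Hw=\gamma(w)w\quad\text{for some }\lambda\ge0\text{ with }\sum_k\lambda_k=1. \tag{1}$$

Every local maximizer is critical. If no $h_k$ is zero, then $\{\gamma=0\}$ is nowhere dense, so every local maximizer has positive SNR. We count beamformers up to a global phase.

The SDR value is $\gamma_{\rm SDR}=\max\{\min_kh_k^HWh_k: W\succeq0,\ \operatorname{tr}W=1\}$, and the multicast capacity at power $P$ is $\log(1+P\gamma_{\rm SDR})$ [4]. Averaging over the users gives

$$\max_{\|w\|=1}\gamma(w)\le\gamma_{\rm SDR}\le\|H\|^2/K. \tag{2}$$

Our channel model is

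$$h_k=\bar h_k+\sigma g_k,\qquad g_k\sim\mathcal{CN}(0,I)\ \text{independent}, \tag{3}$$

with $\sigma>0$ and arbitrary $\bar h_k$. By conditioning, it covers independent circular Gaussian channels with any means and any covariances $\Sigma_k\succeq\sigma^2I$. *Rayleigh fading* is the case $\bar h_k=0$, $\sigma=1$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$ with $\alpha=K/N$ fixed.

We identify $\mathbb C^N$ with $\mathbb R^{2N}$ through $\langle x,y\rangle=\operatorname{Re}x^Hy$. Affine hulls and the transpose $T$ refer to this real structure. We set $\arg0=0$. The letters $C,c$ denote positive constants that may change from line to line.

We use one standard estimate [16, Theorem 4.6.1], whose proof applies to both real and complex matrices. If $G$ is an $N\times n$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2}$,

$$\big|\,\|Gx\|-\sqrt N\,\big|\le C(\sqrt n+u)\quad\text{for all unit }x. \tag{4}$$

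## III. An SNR Guarantee for All Local Maximizers

Fix a set $I$ of $m$ users. For $\theta\in\mathbb R^I$, put $a_k=e^{i\theta_k}h_k$. Let $p=\sum_k\lambda_ka_k$, with $\sum_k\lambda_k=1$, be the point of the affine hull of the $a_k$ nearest the origin, and let $\phi=\phi_I(\theta)=\|p\|$.

We call $\theta$ *admissible* if the $a_k$ are affinely independent, $\phi>0$, and all $\lambda_k>0$. This is an open condition. For admissible $\theta$, put $w=p/\phi$. Since $\langle w,a_k\rangle=\phi$, we can write

$$w^Ha_k=\phi+ib_k,\qquad b_k=\langle iw,a_k\rangle. \tag{5}$$

The functions $\phi,\lambda,b,w$ are smooth on the admissible set. The first three are unchanged when a constant is added to all the $\theta_k$, so we regard them as functions on the torus

$$\mathbb T=\mathbb R^m/(2\pi\mathbb Z^m+\mathbb R\mathbf 1),\qquad \operatorname{vol}\mathbb T=(2\pi)^{m-1}/\sqrt m.$$

An admissible $\theta$ is *balanced* if $b=0$, and *stable* if in addition $\nabla^2\phi\preceq0$. At a balanced point, every $a_k-p$ is orthogonal to $w$ and $iw$, so $m\le2N-1$.

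Let $Q$ be an $m\times(m-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. We describe $A=[a_k]\in\mathbb R^{2N\times m}$ by $\bar a=A\mathbf 1/m$ and $B=AQ$. Writing $\lambda=\mathbf 1/m+Qx$, we have

$$p=\bar a+Bx,\qquad B^Tp=0,\qquad \beta:=Q^Tb=B^T(iw). \tag{6}$$

We first transfer local optimality to the torus.

**Proposition 1.** *Under (3), the following holds almost surely. If $w$ is a critical point with $\gamma(w)>0$, then the phases $\theta_k=\arg(h_k^Hw)$, $k\in I(w)$, are balanced, with $w(\theta)=w$ and $\phi(\theta)^2=\gamma(w)$. In particular, $|I(w)|\le2N-1$. If $w$ is a local maximizer, then $\theta$ is stable.*

*Proof.* With these phases, $w^Ha_k=\sqrt{\gamma(w)}$ for $k\in I(w)$, and (1) becomes

$$\sum_k\lambda_ka_k=\sqrt{\gamma(w)}\,w. \tag{7}$$

By Carathéodory's theorem, we may assume that $\lambda$ has support $S\subseteq I(w)$ with $(a_k)_{k\in S}$ affinely independent. Then $\theta_S$ is balanced for $S$, with $p=\sqrt{\gamma(w)}\,w$.

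We show that $S=I(w)$ almost surely. Fix a set $S$ of size $m\le 2N-1$. By (6), the balanced configurations $A$ are parametrized by an open subset of the manifold

$$\{(p,x,B):p\ne0,\ B^Tp=B^T(ip)=0\},$$

which has dimension $2Nm-(m-1)$. Adjoin the $m-1$ free phases, fixing one phase at zero. The map to $H_S=[e^{-i\theta_k}a_k]$ is then a smooth map between manifolds of equal dimension. By Sard's theorem, almost every $H_S$ has only countably many balanced points in $\mathbb T$. For $j\notin S$, the channel $h_j$ is independent of $H_S$ and has a density. Hence, almost surely, $|h_j^Hw(\theta)|\ne\phi(\theta)$ at all these points. This gives $S=I(w)$.

For $\theta'$ near $\theta$, (5) gives $|h_k^Hw(\theta')|\ge\phi(\theta')$ for the active users. The same holds for the other users by continuity. Thus $\gamma(w(\theta'))\ge\phi(\theta')^2$, with equality at $\theta$. If $w$ locally maximizes $\gamma$, then $\theta$ locally maximizes $\phi$. □

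The bound $|I(w)|\le2N-1$ agrees with the active-set sizes reported in [1]. The next estimate is deterministic, and it is the reason why the mean channels play no role.

**Proposition 2.** *At a stable point, the Jacobian of $\beta:\mathbb T\to\mathbb R^{m-1}$ satisfies $|\det D\beta|\le\phi^{m-1}$.*

*Proof.* Since $\phi=\min_{\mathbf 1^T\lambda=1}\|A\lambda\|$, the envelope theorem gives

$$\partial\phi/\partial\theta_k=\lambda_k\langle w,ia_k\rangle=-\lambda_kb_k.$$

At a balanced point, therefore, $\nabla\phi=0$ and $\nabla^2\phi=-\Lambda\,Db$, where $\Lambda=\operatorname{diag}(\lambda)$. Keeping $w=w(\theta)$ fixed, we also have

$$\phi(\theta+\xi)\ge\langle w,p(\theta+\xi)\rangle=\phi\sum_k\lambda_k(\theta+\xi)\cos\xi_k=\phi-\frac\phi2\,\xi^T\Lambda\xi+O(\|\xi\|^3).$$

Hence $-\phi\Lambda\preceq\nabla^2\phi\preceq0$ at a stable point. The matrix $Db$ is similar to $-\Lambda^{-1/2}\nabla^2\phi\,\Lambda^{-1/2}$, so its eigenvalues lie in $[0,\phi]$. Since $(Db)\mathbf 1=0$, the eigenvalues of $D\beta=Q^T(Db)Q$ are those of $Db$ with one zero removed. □

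We can now count the stable points.

**Proposition 3.** *Assume (3) with $\sigma=1$. Let $|I|=m\le2N-1$ and $d=2N-m+1$. The number $Z_I$ of stable points in $\mathbb T$ with $\phi^2<\tau$ satisfies*

$$\mathbb EZ_I\le(2\sqrt\pi)^{m-1}\frac{m^{d/2}}{\Gamma(d/2+1)}\,\tau^N.$$

*Proof.* All the sets involved are semialgebraic in $H$ and the $e^{i\theta_k}$, so $Z_I$ is measurable. If $m=1$, the claim is the density bound $\Pr(\|h_k\|^2<\tau)\le\tau^N/N!$. Let $m\ge2$.

Put $B_0=B-(iw)\beta^T$, so that $B^TB=B_0^TB_0+\beta\beta^T$. On the admissible set define

$$\omega=\frac{\det B_0^TB_0}{\det B^TB},\qquad X=\phi^{m-1}\,1\{\phi^2<\tau\},$$

and set both to zero elsewhere. Let $v_\epsilon$ be the volume of a ball of radius $\epsilon$ in $\mathbb R^{m-1}$. We claim that

$$Z_I\le\liminf_{\epsilon\to0}\frac1{v_\epsilon}\int_{\mathbb T}X\omega\,1\{\|\beta\|\le\epsilon\}\,d\theta. \tag{8}$$

Take finitely many of the points counted by $Z_I$, with disjoint neighborhoods. At each such point $\theta^*$ we have $\omega=1$. Substitute $\theta=\theta^*+\epsilon Qy$ and apply Fatou's lemma. In the limit, the neighborhood of $\theta^*$ contributes at least

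$$\phi^{m-1}\operatorname{vol}\{y:\|(D\beta)y\|<1\}/v_1,$$

which is at least 1 by Proposition 2. This proves (8).

Now fix $\theta$. Then $\bar a$ and $B$ are independent Gaussians, with joint density

$$f(\bar a,B)\propto\exp\big(-m\|\bar a-\mathbb E\bar a\|^2-\|B-\mathbb EB\|_F^2\big).$$

For every measurable $F\ge0$, we have the change of variables

$$\int F\,d\bar a\,dB=\int_{\mathbb R^{m-1}}\!dx\int_{\mathbb R^{2N}}\frac{dp}{\|p\|^{m-1}}\int_{B^Tp=0}F(p-Bx,B)\det(B^TB)\,dB. \tag{9}$$

Indeed, for fixed $B$ we have $d\bar a=\det(B^TB)^{1/2}\,dp\,dx$, with $p\in\ker B^T$. Moreover,

$$\int\frac{dB}{\det(B^TB)^{1/2}}\int_{\ker B^T}G\,dp=\int\frac{dp}{\|p\|^{m-1}}\int_{B^Tp=0}G\,dB.$$

To see this, let $G$ be continuous with compact support in $\{p\ne0,\ \operatorname{rank}B=m-1\}$. Both sides then equal $\lim_{\epsilon\to0}v_\epsilon^{-1}\iint G\,1\{\|B^Tp\|\le\epsilon\}$. The identity extends to all measurable $G\ge0$, and (9) follows.

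Apply (9) to $F=fX\omega\,1\{\|\beta\|\le\epsilon\}$. In the inner integral, $dB=dB_0\,d\beta$. The factor $X$ depends only on $(x,p)$, and $\omega\det B^TB=\det B_0^TB_0$ does not depend on $\beta$. For fixed $(x,p,B_0)$, the density $f$ is proportional to

$$\exp\big(-\|\beta-\beta_0\|^2-m(x^T\beta-c_0)^2\big)$$

for some $\beta_0$ and $c_0$. Its maximum over $\beta$ is $\pi^{-(m-1)/2}(1+m\|x\|^2)^{1/2}$ times its integral over $\beta$. Where $X\neq0$, we have $1+m\|x\|^2=m\|\lambda\|^2\le m$. Using $\det B_0^TB_0\le\det B^TB$ and applying (9) again, we obtain

$$v_\epsilon^{-1}\,\mathbb E\big[X\omega\,1\{\|\beta\|\le\epsilon\}\big]\le\sqrt m\,\pi^{-(m-1)/2}\,\mathbb EX. \tag{10}$$

Given $B$, the vector $p$ is the projection of $\bar a$ onto the $d$-dimensional space $\ker B^T$. Its density there is at most $(m/\pi)^{d/2}$. Since $m-1+d=2N$ and $d/2\le N$, polar coordinates give

$$\mathbb EX\le\frac{m^{d/2}\tau^N}{N\,\Gamma(d/2)}\le\frac{m^{d/2}\tau^N}{\Gamma(d/2+1)}.$$

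Take expectations in (8), and use Fatou's lemma, (10) and the volume of $\mathbb T$. □

Summing over the active sets gives our main result.

**Theorem 1.** *Assume (3), with arbitrary $N$, $K$ and mean channels. For every $\tau>0$, the expected number of local maximizers of (P) with $\gamma(w)<\tau\sigma^2$ is at most*

$$\big(64\,\alpha\max\{1,\alpha\}\,\tau\big)^N.$$

*In particular, with probability at least $1-2^{-N}$, every local maximizer satisfies*

$$\gamma(w)\ge\frac{\sigma^2}{128}\min\Big\{\frac NK,\ \frac{N^2}{K^2}\Big\}.$$

*Proof.* Rescale so that $\sigma=1$. By Proposition 1, the number in question is almost surely at most $\sum_{1\le|I|\le2N-1}Z_I$.

Let $\mu=\min\{\alpha,2\}$ and $q=2\sqrt{\pi/\mu}>1$. Every set in the sum has size $m\le\mu N$. Since $N^a/\Gamma(a+1)\le e^N$ for $a\ge0$, Proposition 3 gives $\mathbb EZ_I\le(e\mu\tau)^Nq^m$.

If $\alpha\le2$, then

$$\sum_m\binom Kmq^m\le\big(1+2\sqrt{\pi/\alpha}\big)^{\alpha N}\le(1+\sqrt{2\pi})^{2N},$$

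because the middle expression increases with $\alpha$. The total is at most $(34\alpha\tau)^N$.

If $\alpha\ge2$, then

$$\sum_{m\le2N}\binom Kmq^m\le(e\alpha/2)^{2N}(2\pi)^N.$$

The total is at most $(\pi e^3\alpha^2\tau)^N\le(64\alpha^2\tau)^N$. The last assertion follows from Markov's inequality. □

**Corollary 1.** *Assume (3), with $\|[\bar h_1,\dots,\bar h_K]\|\le M\sigma(\sqrt N+\sqrt K)$; in Rayleigh fading, $M=0$. With probability at least $1-3\cdot2^{-N}$, every local maximizer of (P) satisfies*

$$\gamma(w)\ge\frac{\gamma_{\rm SDR}}{C(1+M)^2\max\{1,\alpha\}^2},$$

*where $C$ is universal. At every transmit power, its rate is within $2\log_2\big((1+M)\max\{1,\alpha\}\big)+\log_2C$ bits of the multicast capacity.*

*Proof.* By (2) and (4), we have $\gamma_{\rm SDR}\le C(1+M)^2\sigma^2\max\{1,\alpha\}/\alpha$ with probability at least $1-2e^{-N}$. Apply Theorem 1, and note that $(1+P\gamma_{\rm SDR})/(1+P\gamma)\le\gamma_{\rm SDR}/\gamma$. □

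## IV. Sharpness of the Guarantee

From now on we assume Rayleigh fading. For $\alpha\le1$, (2) and (4) show that Theorem 1 has the right order. For large $\alpha$, we look for a group of slightly more than $2N$ users that holds a beamformer in place at a low SNR.

Fix $\nu\in(1,2)$, and choose $\vartheta>2$ with $\nu(\vartheta-1)<\vartheta$. Put $m=\lceil\vartheta N\rceil$ and $t=\alpha^{-\nu}<1$. Constants in this section may depend on $\nu$, but not on $\alpha$ or $N$.

Given $\kappa,\delta\in(0,1)$ and $L\ge\kappa$, put $\zeta=\kappa^2/(2L^2)$. For a unit vector $w$ and vectors $x_1,\dots,x_m\in\mathbb C^N$, write $x_k=e^{i\psi_k}(r_kw+g_k)$ with $r_k\ge0$ and $w^Hg_k=0$. We call $(w,x_1,\dots,x_m)$ a *trap* if:

- $|w_1|^2\ge1/2$, and $t\le r_k^2\le(1+\zeta)t$ for all $k$;
- for every unit $v$ with $w^Hv=0$, more than $\delta N$ indices satisfy $\langle g_k,v\rangle\le-\kappa$ and $|g_k^Hv|\le L$.

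The condition on $w_1$ is needed only for per-antenna constraints.

**Proposition 4.** *There are constants $\kappa,\delta,L,C$ with the following property for all large $N$. Let $w$ be uniform on the sphere and, given $w$, let the $x_k$ be independent $\mathcal{CN}(0,I-(1-t)ww^H)$ vectors. Then they form a trap with probability at least $e^{-CN}$.*

*Proof.* The condition on $w_1$ has probability $2^{-(N-1)}$. Given $w$, the $r_k^2/t$ are standard exponential variables, the $g_k$ are $\mathcal N(0,I/2)$ vectors in a copy of $\mathbb R^{2N-2}$, and all are independent. The condition on the $r_k$ has probability $(e^{-1}-e^{-1-\zeta})^m$.

Let $G=[g_k]$ be the real matrix with these columns, and let $\bar g$ be their average. By (4), w.h.p. $\|G\|\le C_0\sqrt N$, and then $\|\bar g\|\le C_0$. For a fixed unit $v$ and a real number $s$, the volume of the $\ell_1$ ball gives

$$\Pr\Big(\sum_k|\langle g_k,v\rangle-s|\le16\kappa m\Big)\le(32e\kappa)^m.$$

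The pairs $(v,s)$ with $|s|\le C_0$ have a net of mesh $c\kappa$ and size at most $(C/\kappa)^{2N}$. Since $\vartheta>2$, a union bound shows that, for small $\kappa$, w.h.p. the sum is at least $8\kappa m$ for all these pairs.

Take $s=\langle\bar g,v\rangle$. We find that the centered vectors $\tilde g_k=g_k-\bar g$ satisfy, w.h.p. and for all unit $v$,

$$\sum_k|\langle\tilde g_k,v\rangle|\ge8\kappa m,\qquad\sum_k\langle\tilde g_k,v\rangle^2\le C_0^2N.$$

Independently of the centered vectors, $\|\bar g\|\le\kappa$ with probability at least $e^{-CN}$. Suppose that both events occur.

The numbers $\langle\tilde g_k,v\rangle$ sum to zero, so their negative parts sum to at least $4\kappa m$. Those that are at most $-2\kappa$ contribute at least $2\kappa m$. By the Cauchy–Schwarz inequality, there are at least $4\delta N$ of them, where $\delta=4\kappa^2/C_0^2$. Since $\sum_k|\tilde g_k^Hv|^2\le2C_0^2N$, at most $\delta N$ indices have $|\tilde g_k^Hv|>C_0\sqrt{2/\delta}$. The second trap condition follows with $L=\kappa+C_0\sqrt{2/\delta}$. □

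**Theorem 2.** *For every $\nu\in(1,2)$ there is an $\alpha_0$ such that the following hold w.h.p. in Rayleigh fading with fixed $\alpha\ge\alpha_0$.*

*(a) Problem (P) has a local maximizer with $\frac12\alpha^{-\nu}\le\gamma(w)\le2\alpha^{-\nu}$.*

*(b) The per-antenna problem $\max\{\gamma(w):|w_n|^2\le1/N\text{ for all }n\}$ has a local maximizer with $\gamma(w)\le8\alpha^{-\nu}/N$. Its optimal value is at least $1/(256\alpha^2\ln N)$.*

*Proof.* *Step 1: the users contain most of a trap.* We use the resampling argument from the proof of the spread lemma in [15].

Draw $(w,x_1,\dots,x_m)$ from the law in Proposition 4, conditioned on being a trap and independently of $H$. Let $f$ and $f_0$ be the densities of $(x_k)$ with and without the conditioning, relative to the standard Gaussian law. Then $f\le e^{CN}f_0$.

Let $D=\lfloor K/m\rfloor+1\ge\alpha/(\vartheta+1)$. Form $m$ disjoint groups of $D-1$ users, and insert $x_k$ at a uniformly random position in group $k$. Let $Y$ be the resulting array of $K+m$ vectors, including the ungrouped users, and let $S$ be the set of inserted positions. Write $\mathbb E_0$ for expectation under an i.i.d. standard Gaussian array. The likelihood ratio of $Y$ is

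$$R=D^{-m}\sum_Uf(Y_U),$$

where $U$ ranges over the choices of one position per group.

Given $Y$, draw $(S',w')$ from the conditional law of $(S,w)$, independently of $(S,w)$. Then $(Y,S',w')$ has the same law as $(Y,S,w)$. Put

$$V=D^{-2m}\sum_{|U\cap U'|>\delta N}f(Y_U)f(Y_{U'})\le R^2.$$

Splitting according to whether $R\le e^{-N}$, we get

$$\Pr(|S\cap S'|>\delta N)=\mathbb E_0[V/R;\,R>0]\le e^{-N}+e^N\mathbb E_0V. \tag{11}$$

Let $u,u'$ be independent uniform unit vectors, and let $\chi=1-|u^Hu'|^2$, so that $\Pr(\chi\le s)=s^{N-1}$. If $|U\cap U'|=j$, a Gaussian integral gives

$$\mathbb E_0f_0(Y_U)f_0(Y_{U'})=\mathbb E\big(1-(1-t)^2|u^Hu'|^2\big)^{-j}\le\mathbb E\max\{\chi,t\}^{-j}\le Nt^{-(j-N+2)_+}.$$

The last step uses $\mathbb E\chi^{-(N-2)}=N-1$. The fraction of pairs with overlap $j$ is at most $2^mD^{-j}$. Hence

$$\mathbb E_0V\le e^{CN}\alpha^4\max_{\delta N\le j\le m}\alpha^{-j+\nu(j-N)_+}.$$

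The exponent is convex in $j$. By the choice of $\vartheta$, it is at most $1-cN$ at both endpoints. For large $\alpha$, (11) therefore tends to zero.

Thus, w.h.p., $w'$ is the center of a trap in which all but at most $\delta N$ members are actual users. The $K$ vectors outside $S'$ are standard Gaussian and independent of $w'$, while the members of the trap have SNR at least $t$. So, w.h.p., at most $2Kt$ users have $|h_k^Hw'|^2<t$.

*Step 2: an upper bound on a cap.* Let $\rho=\kappa\sqrt t/L^2$ and

$$\mathcal C=\{x:\|x\|=1,\ |x^Hw'|^2\ge(1+\rho^2)^{-1}\}.$$

Up to phase, a point of $\mathcal C$ is $(w'+sv)/\sqrt{1+s^2}$, where $0\le s\le\rho$ and $v$ is a unit vector with $v^Hw'=0$. Among the more than $\delta N$ indices that the trap supplies for $v$, one belongs to an actual user. For that user,

$$|h^H(w'+sv)|^2\le(1+\zeta)t-2s\kappa\sqrt t+s^2L^2.$$

Hence $\gamma\le(1+\zeta)t$ on $\mathcal C$, and $\gamma\le(1-\zeta)t$ on its boundary.

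*Step 3: a better point inside the cap.* We use a standard argument from compressive sensing [17]. Let $n=\lfloor cN/\ln\alpha\rfloor$ with $c$ small. By (4) and a union bound, w.h.p. every $n$-column submatrix of $H$ has its singular values in $[\sqrt N/2,2\sqrt N]$.

Split $z\in\mathbb C^K$ into blocks of $n$ entries in order of decreasing modulus. The Euclidean norms of the blocks after the first sum to at most $\|z\|_1/\sqrt n$. It follows that

$$\|z\|\le2\|Hz\|/\sqrt N+5\|z\|_1/\sqrt n.$$

By the minimax theorem, every $y\in\mathbb C^K$ then satisfies

$$\min_{\|u\|\le2\|y\|/\sqrt N}\|y-H^Hu\|_\infty=\max_{\|z\|_1\le1}\Big(\langle z,y\rangle-\frac{2\|y\|\|Hz\|}{\sqrt N}\Big)\le\frac{5\|y\|}{\sqrt n}.$$

Take $y_k=(\sqrt t-|h_k^Hw'|)_+\,e^{i\arg(h_k^Hw')}$. By Step 1, $\|y\|\le t\sqrt{2K}$. We obtain a vector $u$ with

$$\|u\|\le\epsilon\sqrt t,\qquad\min_k|h_k^H(w'+u)|\ge(1-\epsilon)\sqrt t,\qquad\epsilon=C\sqrt{t\alpha\ln\alpha}.$$

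Since $\nu>1$, we have $\epsilon\to0$ as $\alpha\to\infty$. For large $\alpha$, the normalization of $w'+u$ lies in $\mathcal C$ and has SNR at least $(1-\zeta/2)t$. The maximum of $\gamma$ over $\mathcal C$ is therefore attained in its interior. This proves (a).

*Step 4: per-antenna constraints.* Let $\hat\gamma(x)=\gamma(x)/(N\|x\|_\infty^2)$. On $\mathcal C$, the norm $\|x\|_\infty$ is within $\rho$ of $\|w'\|_\infty\ge1/\sqrt2$. For large $\alpha$, its square is therefore at least $1/4$ and varies by a factor less than $(1-\zeta/2)/(1-\zeta)$.

By Steps 2 and 3, $\hat\gamma$ attains its maximum over $\mathcal C$ at an interior point $x^*$, and $\hat\gamma(x^*)\le8t/N$. The function $\hat\gamma$ is scale invariant, and $\gamma\le\hat\gamma$ at nonzero feasible points of the per-antenna problem. Hence $x^*/(\sqrt N\|x^*\|_\infty)$ is a local maximizer of that problem, with value $\hat\gamma(x^*)$.

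By unitary invariance, a global maximizer $w$ of (P) can be selected so that it is uniform on the sphere. Then $N\|w\|_\infty^2\le2\ln N$ w.h.p. Rescaling $w$ and applying Theorem 1 gives the bound on the optimal value. □

Taking $\nu$ close to 2 shows that the exponent in Theorem 1 cannot be lowered. Comparing this with $\nu$ close to 1 shows that, for any $\epsilon>0$ and large $\alpha$, the best and worst local maximizers differ by a factor of at least $\alpha^{1-\epsilon}$ w.h.p. The approximation factor must therefore depend on the load.

## V. Critical Points and an Escape Step

The convergence theory of LPA-SD concerns critical points. Every unit vector orthogonal to some channel is critical and has zero SNR. We exclude these points, and let $\gamma_c$ be the infimum of the SNR over the remaining critical points.

**Theorem 3.** *Assume Rayleigh fading with fixed $\alpha$.*

*(a) If $\alpha<1$, then for every $\epsilon>0$, w.h.p.*

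$$\frac{\gamma_c}{\gamma_{\rm SDR}}\ge\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^2-\epsilon.$$

*(b) If $\alpha>1$, then $-\frac1N\ln\gamma_c\to\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1)$ in probability, and this limit is positive.*

Part (b) rests on nearly singular square submatrices, which also govern the stability of phase retrieval [19]. What matters here is that they produce critical points of the full problem.

*Proof.* (a) By (7), $\gamma_c\ge s_{\min}(H)^2/K$, where $s_{\min}$ is the smallest singular value. Combine this with (2) and the convergence of the extreme singular values of $H/\sqrt N$ to $1\pm\sqrt\alpha$ [18].

(b) The stated limit is that of $\frac1N\ln\binom KN$. It suffices to show that $\gamma_c$ is w.h.p. within a polynomial factor of $1/\binom KN$.

For the lower bound, let $s_*=\min_{|S|=N}s_{\min}(H_S)$. A critical point with at least $N$ active users has $N\gamma\ge s_*^2$. By (7), the same holds if it has fewer active users and positive SNR. For each $S$, the quantity $s_{\min}(H_S)^{-2}$ is at most the sum of the inverse squared distances from each column to the span of the others. Each squared distance is a standard exponential variable, so $\Pr(s_{\min}(H_S)^2\le x)\le N^2x$. A union bound gives $\gamma_c\ge N^{-4}/\binom KN$ w.h.p.

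For the upper bound, put $M=\binom{K-1}{N-1}$ and $t=K^3/M$. For each set $S$ of $N-1$ users among the first $K-1$, let $w_S$ be a unit vector orthogonal to their channels. Let $Z$ count the sets with $|h_K^Hw_S|^2\le t$. Then $\mathbb EZ=(1+o(1))K^3$.

Suppose that $|S\setminus S'|=j\ge2$. Given the common channels, $w_S$ and $w_{S'}$ span independent uniform lines in a space of complex dimension $j+1$. Thus $\chi=1-|w_S^Hw_{S'}|^2$ has $\mathbb E\chi^{-1}=j/(j-1)$. Given the two vectors, the joint density of $h_K^Hw_S$ and $h_K^Hw_{S'}$ is at most $1/(\pi^2\chi)$. So both sets are counted with probability at most $t^2j/(j-1)$.

Pairs with $j\le1$ contribute at most $K^2Mt=K^5$ to $\mathbb EZ^2$. The fraction of pairs with $j$ below any fixed bound tends to zero. Hence $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, and $Z>0$ w.h.p.

Now let $w^*$ minimize the $N$th smallest of the numbers $|h_k^Hw|^2$ over the unit sphere, and let $t^*$ be the minimum. If $Z>0$, then $t^*\le t$. Also $t^*>0$, because any $N$ channels are almost surely linearly independent.

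Let $S$ index the $N$ smallest SNRs at $w^*$. Then $w^*/\sqrt{t^*}$ maximizes $\|x\|$ subject to $\|H_S^Hx\|_\infty\le1$. Equivalently, $z=H_S^Hw^*/\sqrt{t^*}$ maximizes $z^HJz$ subject to $\|z\|_\infty\le1$, where $J=(H_S^HH_S)^{-1}\succ0$. Optimality in each coordinate gives $|z_k|=1$ and $(Jz)_k=\mu_kz_k$ with $\mu_k\ge J_{kk}>0$.

It follows that all users in $S$ are active, that $\gamma(w^*)=t^*$, and that

$$w^*=\sqrt{t^*}\,H_SJz=\sum_{k\in S}\mu_kh_kh_k^Hw^*.$$

Normalizing $\mu$ gives (1). Hence $\gamma_c\le t$. □

Criticality with positive SNR thus certifies a constant factor at loads below one, as in Figure 2 of [1]. It does not do so at loads above one, as in Figure 1 of [1].

We do not prove that unmodified LPA-SD avoids the poor critical points. Algorithm 1, however, leaves them in one step. It is an SLA-type step with dithered phases, and it requires one convex quadratic program.

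---

**Algorithm 1** Dithered escape step

**Input:** a unit vector $w$ and a dither size $s\in(0,1]$.

1. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $[-s,s]$.
2. Set $\theta_k=\arg(h_k^Hw)+\xi_k$ and $a_k=e^{i\theta_k}h_k$.
3. Compute the point $p$ of least norm in the convex hull of $a_1,\dots,a_K$.
4. Return $p/\|p\|$ if $p\ne0$ and this improves the SNR. Otherwise return $w$.

---

**Theorem 4.** *Assume Rayleigh fading, and fix $\alpha>0$ and $s\in(0,1]$. There is a $c=c(\alpha,s)>0$ such that $H$ has the following property w.h.p. For every input $w$, with probability at least $1-e^{-N}$ over the dither, Algorithm 1 returns a point with SNR at least $c$.*

*Proof.* Constants here may depend on $\alpha$ and $s$. By (4), w.h.p. $\|H\|\le C_1\sqrt N$.

We first claim that, for a small constant $c_1$, w.h.p. every unit $w$ has at most $5N/4$ users with $|h_k^Hw|\le c_1$. Let $\ell=\lceil5N/4\rceil$, and take a $c_1$-net of the sphere of size at most $(3/c_1)^{2N}$. If the claim fails, some net point $v$ and some set $J$ of $\ell$ users satisfy $\|H_J^Hv\|\le Cc_1\sqrt\ell$. This has probability at most $2^K(3/c_1)^{2N}(Cc_1)^{2\ell}$, which tends to zero for small $c_1$.

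Next, fix a nonempty set $I$ with $|I|\le3N/2$, and fix phases $\theta$. As in the proof of Proposition 3, $\phi_I(\theta)$ is the norm of a Gaussian projection of dimension $d\ge N/2$, with density at most $(|I|/\pi)^{d/2}$. Hence $\Pr(\phi_I(\theta)\le\eta)\le(5\eta)^{N/2}$ for $\eta\le1/5$.

Let $q_I$ be the normalized measure of $\{\theta\in[0,2\pi)^I:\phi_I(\theta)\le\eta\}$. By Fubini's theorem and Markov's inequality, there is a constant $\eta>0$ for which, w.h.p.,

$$\sum_{1\le|I|\le3N/2}q_I\le e^{-N}(s/\pi)^{3N/2}.$$

Fix an $H$ with these three properties, and fix any input $w$. The dithered phases on $I$ have density at most $(\pi/s)^{|I|}$ relative to the normalized measure. So, with probability at least $1-e^{-N}$, we have $\phi_I(\theta)>\eta$ for all the sets $I$ above.

Write $p=\sum_k\lambda_ka_k$ as a convex combination. Let $I_0=\{k:|h_k^Hw|\le c_1\}$ and $\mu=\sum_{k\notin I_0}\lambda_k$. Since $\langle w,a_k\rangle\ge|h_k^Hw|/2$, we have $\mu\le2\|p\|/c_1$.

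Enlarge $I_0$ to a set $I$ by adding the $\lfloor N/4\rfloor$ remaining users of largest weight, or all of them if fewer remain. The weights outside $I$ have Euclidean norm at most $2\mu/\sqrt N$, and the weights in $I$ sum to at least $1-\mu$. Therefore

$$\|p\|\ge(1-\mu)\eta-2C_1\mu\ge\eta-\frac{2(\eta+2C_1)}{c_1}\|p\|.$$

So $\|p\|$ is bounded below by a positive constant. Finally, the minimality of $p$ gives $\langle a_k,p\rangle\ge\|p\|^2$ for every $k$, and hence $\gamma(p/\|p\|)\ge\|p\|^2$. □

The input may depend on the channels in any way. In particular, it may be an iterate at which LPA-SD has stalled. By (2) and (4), the output is w.h.p. within a constant factor of $\gamma_{\rm SDR}$, and further iterations of any monotone method preserve this guarantee.

## VI. Conclusion

Under a total power constraint, an isotropic Gaussian component in the channels gives, with probability at least $1-2^{-N}$, a lower bound on the SNR of every local maximizer. The bound depends only on the variance of that component and on the load. In Rayleigh fading, its exponent is sharp and it makes every local maximizer constant-factor optimal at fixed load. This conclusion fails for critical points at loads above one, and for per-antenna constraints at large loads.

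The constants in Theorems 1 and 4 are conservative and are not meant to predict the SNR of small arrays. It remains open to remove the $\alpha^{o(1)}$ gap between Theorems 1 and 2, and to determine which local maximizers unmodified LPA-SD reaches from a random start.
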